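# Approximating the Latent Schatten Norm via Overlapped Norms: Sharp Distortion and Recovery Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The latent Schatten norm of a tensor is an infimum over decompositions, whereas the overlapped Schatten norm is a sum of trace norms of linear images of the tensor. We ask whether the first can be replaced by a norm of the second kind when the linear images are arbitrary. For $K$-way tensors of side $n$, we show that the best possible distortion is of order $n^{1/2-1/(2\lceil K/2\rceil)}$, which is $n^{1/4}$ for $K=3$. We also determine, for all dimensions and ranks, the best denoising error and number of Gaussian measurements that such norms can achieve on tensors that are low-rank in an unknown mode. For three-way tensors of rank one in some mode, the optimum is $n^{5/2}$ measurements, against $n^2$ for the latent norm and $n^3$ for the usual overlapped norm. For equal dimensions, this gap to the latent norm occurs exactly when $K$ is odd. Our upper and lower bounds match up to constants that depend only on $K$.

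## 1 Introduction

Multi-way data are commonly modeled by tensors of low rank (Kolda & Bader, 2009). Often the rank is small in only one mode. A recording indexed by sensor, time and subject, for example, may vary in few directions across subjects and in many directions otherwise. The analyst need not know which mode is the simple one.

Two convex regularizers have been proposed for such data. The *overlapped* norm adds the trace norms of the unfoldings (Liu et al., 2009; Signoretto et al., 2010; Gandy et al., 2011). The *latent* norm splits the tensor into $K$ components and charges each for a single unfolding (Tomioka et al., 2011). Tomioka & Suzuki (2013) identified the dual of each norm. Under an incoherence condition, they bounded the error of the latent approach in terms of the smallest mode rank. They also observed that reweighting the modes repairs the overlapped approach only if the simple mode is known.

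Reweighting is a very limited repair. We could instead penalize the trace norms of any number of matrices, of any size, that depend linearly on the tensor. With two components this is enough. If $W$ is a three-way tensor with frontal slices $W_j$, the noncommutative Khintchine inequality of Lust-Piquard & Pisier (1991) gives

$$
\mathbb E\Big\|\sum_j g_jW_j\Big\|_1\asymp\inf_{W^{(1)}+W^{(2)}=W}\Big(\|W^{(1)}_{(1)}\|_1+\|W^{(2)}_{(2)}\|_1\Big),
\tag{1}
$$

where the $g_j$ are independent standard Gaussians. Thus the latent norm with two components is, up to constants, a norm of overlapped type.

This raises two questions about the full latent norm.

The first is geometric: how closely can a norm of overlapped type approximate it? We prove that (1) has no analogue with three or more components, and we find the exact order of the distortion for every $K$.

The second is statistical: can a norm of overlapped type estimate as well as the latent norm? We find the optimal rate for all dimensions and ranks. For equal dimensions, the answer is yes when $K$ is even and no when $K$ is odd. In both cases one reshaping of the tensor into a matrix is optimal.

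The closest statistical results are those of Mu et al. (2014) and Oymak et al. (2015). They give lower bounds for combinations of a prescribed list of norms, on signals that have several structures at once. Our bounds range over all linear maps, and the signal has just one of several structures. On the geometric side, Pisier (1978) showed that embedding the $n\times n$ trace norm into $L_1$ requires distortion of order $\sqrt n$. Our first result goes one level up, from tensors to the trace norm. The dimension of the target is unrestricted, in contrast to the dimension reduction bounds of Naor et al. (2018).

Section 2 introduces the norms and the lemmas we need. Section 3 states the main results, Section 4 evaluates them in examples, and Section 5 concludes. The longer proofs are in the supplementary material.

## 2 Latent and general overlapped Schatten norms

Fix $K\ge2$. Let $[K]=\{1,\dots,K\}$, and consider real tensors of size $n_1\times\cdots\times n_K$, with $N=\prod_kn_k$ entries. For $S\subseteq[K]$ and numbers $x_k$, write $S^c=[K]\setminus S$ and $x_S=\prod_{k\in S}x_k$. The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on $K$, and $C$ denotes such a constant.

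For a set $S$ of modes, $W_{(S)}$ is the unfolding whose rows are indexed by the modes in $S$. We write $|W|_S$ for its spectral norm. This is unchanged when $S$ is replaced by its complement, and $|W|_\emptyset=\|W\|_F$. The trace norm, or Schatten 1-norm, is $\|\cdot\|_1$. Finally, $\Xi$ is a tensor with independent standard Gaussian entries.

### 2.1 Latent Schatten norm

The latent norm and its dual (Tomioka & Suzuki, 2013, Lemma 1) are

$$
\|W\|_{\rm lat}=\inf_{W^{(1)}+\cdots+W^{(K)}=W}\sum_k\|W^{(k)}_{(k)}\|_1,
\qquad
\|G\|_{\rm op}=\max_k|G|_{k}.
$$

Our arguments truncate one unfolding and track the effect on the others. Let $G$ be a tensor with any number of modes, let $X$ be a set of modes, and let $\theta>0$. Let $P$ be the orthogonal projection onto the left singular vectors of $G_{(X)}$ with singular value above $\theta$. It acts on the modes $X$ of a tensor. To *cut $G$ at $(X,\theta)$* is to write

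$$G=G^++G^-,\qquad G^+=PG.$$

Two sets of modes $S$ and $X$ *cross* if $S\cap X$, $S\setminus X$, $X\setminus S$ and the complement of $S\cup X$ are all nonempty. In particular, a singleton crosses no set.

**Lemma 1.** *For every set of modes $S$ and every tensor $H$ of the same size as $G$:*

*(a) $|G^-|_X\le\theta$, and $|G^\pm|_S\le|G|_S$ if $S$ does not cross $X$;*

*(b) $|PH|_S\le\theta^{-1}|G|_{X\setminus S}\,|H|_{S\setminus X}$;*

*(c) $|G^+|_S\le\theta^{-1}|G|_{X\cap S}\,|G|_{X\cup S}$.*

*Proof.* A contraction acting only on modes inside $S$, or only on modes outside $S$, cannot increase $|\cdot|_S$. Each of $G^\pm$ arises from $G$ by a projection on the modes $X$, and also by a projection on the remaining modes. This gives the second claim in (a), and the first is immediate.

For (b), write a unit vector on the modes $S$ as $\xi=\sum_ie_i\otimes\xi_i$, where $e_i$ runs over the standard basis for the modes $X\cap S$. Let $E_i$ denote contraction with $e_i$, and let $\zeta_i$ be the contraction of $H$ with $\xi_i$. Then $\sum_i\|\zeta_i\|_F^2\le|H|_{S\setminus X}^2$, and the contraction of $PH$ with $\xi$ is $\sum_iE_iP\zeta_i$. The block row $(E_iP)_i$ has norm at most $\theta^{-1}|G|_{X\setminus S}$, because

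$$
\sum_iE_iPE_i^\top\preceq\theta^{-2}\sum_iE_iG_{(X)}G_{(X)}^\top E_i^\top=\theta^{-2}G_{(X\setminus S)}G_{(X\setminus S)}^\top .
$$

This proves (b). Applying (b) to $H=G$ and the complement of $S$ gives (c). ∎

Parts (b) and (c) are spectral norm counterparts of weak monotonicity and strong subadditivity of quantum entropy. A closely related operator inequality is due to Lin et al. (2023).

### 2.2 General overlapped norms

A *general overlapped norm* is a function

$$
\Omega(W)=\sum_{j=1}^J\|\Phi_j(W)\|_1,
\tag{2}
$$

where the $\Phi_j$ are linear maps from tensors to matrices. We put no restriction on $J$ or on the matrix sizes, and we allow seminorms. The class contains all weighted sums over unfoldings, and all sums of trace norms of slices after a linear transform.

Forming a block diagonal matrix, we can always write

$$\Omega(W)=\|\Phi(W)\|_1,\qquad \Phi(W)=\sum_IW_Ia_I,$$

where $I=(i_1,\dots,i_K)$. We regard a family of matrices $a=(a_I)$ as a tensor with two extra modes, $L$ for the rows and $R$ for the columns. We abbreviate $\{L\}\cup S$ to $LS$, so that $|a|_{LS}=|a|_{RS^c}$.

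The next lemma is the multilinear Khintchine inequality of Haagerup & Pisier (1993, Section 3).

**Lemma 2.** *Let $v$ and $a$ have modes $L,1,\dots,d,R$. Let $g^1,\dots,g^d$ be independent standard Gaussian vectors, and put $a(g)=\sum_Ig^1_{i_1}\cdots g^d_{i_d}a_I$. Then*

$$
\langle v,a\rangle\le4\cdot15^{d/2}\,\max_{S\subseteq[d]}|v|_{LS}\cdot\mathbb E\|a(g)\|_1 .
$$

*Proof.* A short proof is included in Appendix A. ∎

Both of our lower bounds rest on the following splitting. Given $\Gamma_1,\dots,\Gamma_K\ge1$, call a tensor $w$ with modes $L,1,\dots,K,R$ *good for mode $k$* if

$$
|w|_L,\ |w|_R\le2,\qquad|w|_{Lk},\ |w|_{Rk}\le2\sqrt{\Gamma_k}.
$$

**Lemma 3.** *Suppose that $|u|_L,|u|_R\le1$. Suppose also that either $\Gamma_k\ge n_k$ for some $k$, or*

$$
|u|_{LS}^2\le\max(\Gamma_S,\Gamma_{S^c})\quad\text{for all }S\subseteq[K].
\tag{3}
$$

*Then $u$ is a sum of fewer than $2^{K+1}$ tensors, each of which is good for some mode.*

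*Proof.* See Appendix B. ∎

Call a random tensor $T$ *isotropic* if $\mathbb E\,T_IT_{I'}=\delta_{II'}$. Given ranks $1\le r_k\le n_k$, define $T_k$ by

$$(T_k)_{(k)}=r_k^{-1/2}MM'^\top,$$

where $M$ and $M'$ are independent standard Gaussian matrices with $r_k$ columns. Then $T_k$ is isotropic and has mode-$k$ rank at most $r_k$.

**Lemma 4.** *Let $\Omega=\|\Phi(\cdot)\|_1$, and let $T$ be isotropic. Let $Z$ be the polar factor of $\Phi(T)$, and set $u_I=\mathbb E[T_IZ]$. Then $|u|_L,|u|_R\le1$. If the remaining hypothesis of Lemma 3 holds with $\Gamma_k=\gamma r_k$, where $\gamma\ge1$, then*

$$
\mathbb E\,\Omega(T)\lesssim\sqrt\gamma\,\max_k\mathbb E\,\Omega(T_k).
$$

*Proof.* For unit vectors $\xi$ and $\eta=(\eta_I)$, isotropy gives

$$\xi^\top u_{(L)}\eta=\mathbb E\Big[\xi^\top Z\sum_IT_I\eta_I\Big]\le1.$$

The bound on $|u|_R$ is symmetric.

We have $\mathbb E\,\Omega(T)=\langle u,a\rangle$. By Lemma 3, it suffices to bound $\langle w,a\rangle$ when $w$ is good for mode $k$. Write $I=(i,j)$, with $i$ the index of mode $k$. The matrix $\Phi(T_k)$ is bilinear in $M$ and $M'$, with coefficients

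$$\tilde a_{(i,s),(j,s')}=r_k^{-1/2}\delta_{ss'}a_{ij}.$$

Define $\tilde w$ from $w$ in the same way, so that $\langle\tilde w,\tilde a\rangle=\langle w,a\rangle$. The four norms of $\tilde w$ that appear in Lemma 2 with $d=2$ are

$$|w|_L,\qquad|w|_R,\qquad r_k^{-1/2}|w|_{Lk},\qquad r_k^{-1/2}|w|_{Rk}.$$

Each is at most $2\sqrt\gamma$, so Lemma 2 gives the claim. ∎

## 3 Main theoretical results

First, we determine how well a general overlapped norm can approximate the latent norm. Second, we prove a statistical lower bound for the whole class (2). Third, we attain this bound and compare it with the latent approach. Finally, we discuss two larger classes to which the lower bounds extend.

### 3.1 Distortion

Let $n_1=\cdots=n_K=n$. Let $D_K(n)$ be the infimum of the numbers $D$ for which some general overlapped norm satisfies

$$
\|W\|_{\rm lat}\le\Omega(W)\le D\|W\|_{\rm lat}\quad\text{for all }W.
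\tag{4}
$$

A multiple of the Frobenius norm gives $D_K(n)\le\sqrt n$.

**Theorem 1.** *Let $h=\lceil K/2\rceil$. Then*

$$D_K(n)\asymp n^{\frac12-\frac1{2h}}.$$

*Proof.* We prove the lower bound here and the upper bound in Appendix C.

Let $O_1,\dots,O_K$ be independent Haar orthogonal matrices, and let $x^k_1,\dots,x^k_n$ be the columns of $\sqrt n\,O_k$. The tensor

$$T=n^{-1/2}\sum_{s=1}^nx_s^1\otimes\cdots\otimes x_s^K$$

is isotropic. It satisfies $\|T\|_F^2=N$ and $\|T\|_{\rm op}=\sqrt{N/n}$. By duality, $\|T\|_{\rm lat}\ge\sqrt{nN}$.

Suppose that (4) holds, and take $u$ and $Z$ from Lemma 4. Let $\xi$ and $\eta$ be unit vectors on the modes $LS$ and $RS^c$. Let $\xi_s$ be the contraction of $\xi$ with $\bigotimes_{k\in S}x_s^k$, and let $\eta_s$ be the contraction of $\eta$ with $\bigotimes_{k\in S^c}x_s^k$. Then $\mathbb E\|\xi_s\|^2=\mathbb E\|\eta_s\|^2=1$, and hence

$$
\xi^\top u_{(LS)}\eta=n^{-1/2}\sum_s\mathbb E\,\xi_s^\top Z\eta_s\le\sqrt n .
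$$

One of $S$ and $S^c$ has at least $h$ elements. So (3) holds with $r_k=1$ and $\gamma=n^{1/h}$. For these ranks, $\|T_k\|_{\rm lat}\le\|T_k\|_F$. Lemma 4 now gives

$$\sqrt{nN}\le\mathbb E\,\Omega(T)\lesssim n^{1/(2h)}D\sqrt N.\qquad∎$$

The usual obstruction to embedding into the trace class is its cotype 2 (Tomczak-Jaegermann, 1974). Cotype cannot give Theorem 1. The dual of the latent norm is the spectral norm on a space of matrices of size at most $KN$, so its type 2 constant is $O(\sqrt{\log(KN)})$. The cotype 2 constant of the latent norm obeys the same bound.

### 3.2 Statistical lower bound

We consider two problems for a regularizer $\Omega$. In *denoising*, we observe $Y=W^*+\sigma\Xi$ and compute

$$
\hat W_\lambda=\operatorname*{argmin}_W\Big(\tfrac12\|Y-W\|_F^2+\lambda\Omega(W)\Big).
$$

In *recovery*, we observe the inner products of $W^*$ with $m$ independent standard Gaussian tensors. Recovery succeeds if $W^*$ is the unique minimizer of $\Omega$ among the tensors consistent with these measurements.

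Given ranks $1\le r_k\le n_k$, define the *overlapped complexity*

$$
\kappa=\min\left\{1,\ \min_{\emptyset\ne S\subsetneq[K]}\max\left(\max_k\frac{r_k}{n_k},\ \Big(\frac{r_S}{n_{S^c}}\Big)^{1/|S|},\ \Big(\frac{r_{S^c}}{n_S}\Big)^{1/|S^c|}\right)\right\}.
\tag{5}
$$

**Theorem 2.** *For every general overlapped norm $\Omega$, there is a tensor $W_0$ with $\|W_0\|_F=1$, whose mode-$k$ rank is at most $r_k$ for some $k$, such that the following hold.*

*(a) Let $W^*=sW_0$ with $s\ge4\sigma\sqrt{N\min_kn_k}$. With probability at least $1/16$,*

$$\inf_{\lambda\ge0}\frac1N\|\hat W_\lambda-W^*\|_F^2\gtrsim\sigma^2\kappa .$$

*(b) The probability that recovery of $W_0$ succeeds is at most $C\sqrt{m/(\kappa N)}$.*

*Proof.* See Appendix D. ∎

The norm $\Omega$ may depend on all the dimensions and ranks. In (a), the constant $\lambda$ may even depend on the truth and the noise.

### 3.3 An optimal reshaping

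If $\kappa=1$, the bounds of Theorem 2 are attained with $\lambda=0$ and $m=N$. Otherwise we use a *reshaping*. After padding with zeros, we split the index of each mode into a row part and a column part. This arranges the entries of the tensor in a single matrix $\Phi(W)$.

**Theorem 3.** *If $\kappa<1$, there is a reshaping $\Phi$ into $p\times p'$ matrices, with $p,p'\le2^K\sqrt N$, for which $\Omega=\|\Phi(\cdot)\|_1$ has the following property. Let $W^*=\sum_kW^{(k)}$, where $\operatorname{rank}W^{(k)}_{(k)}\le r_k$ for every $k$. Then, with $\lambda=\sigma(\sqrt p+\sqrt{p'})$,*

$$\frac1N\mathbb E\|\hat W_\lambda-W^*\|_F^2\lesssim\sigma^2\kappa .$$

*Moreover, recovery succeeds with probability at least $1-e^{-m/16}$ whenever $m\ge C\kappa N$.*

*Proof.* See Appendix E. ∎

The upper bound covers all mixtures, with no incoherence assumption, while the lower bound uses a single component. Hence $\kappa$ is the optimal rate within the class (2) for both models.

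Rearrangements more general than unfoldings have been used before, for example by Li et al. (2020). What is specific here is the choice of aspect ratios, which makes the matrix low-rank whichever mode is the simple one.

### 3.4 Comparison with the latent approach

Let $n_k=n$ and $r_k=r$ for all $k$. Then (5) becomes

$$
\kappa=\begin{cases}
r/n,&K\text{ even},\\[2pt]
\min\{1,\ (r/n)\,n^{2/(K+1)}\},&K\text{ odd}.
\end{cases}
\tag{6}
$$

The latent approach has rate $r/n$ for either parity. This rate is due to Tomioka & Suzuki (2013), whose estimator carries additional spectral norm constraints. For a like-for-like comparison, we record it for the unconstrained estimator.

**Lemma 5.** *Let $\Omega=\|\cdot\|_{\rm lat}$, and let $W^*$ have rank at most $r$ in some mode. If $\lambda\ge2\sigma\|\Xi\|_{\rm op}$, then $\|\hat W_\lambda-W^*\|_F^2\lesssim\lambda^2r$. Recovery succeeds with probability at least $1-e^{-m/16}$ whenever $m\ge CrN/n$.*

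*Proof.* See Appendix F. ∎

The choice $\lambda=6\sigma\sqrt{N/n}$ meets the condition with probability at least $1-Ke^{-N/(2n)}$.

For even $K$, the overlapped approach can therefore match the latent rate, and the reshaping can be taken to be the square unfolding of Mu et al. (2014). This is so even though, for $K\ge4$, the two norms are polynomially far apart by Theorem 1.

For odd $K$, every general overlapped norm loses a factor $\min\{n^{2/(K+1)},n/r\}$. In particular, take $K=3$ and $r=\lceil\sqrt n\rceil$. The mean squared error of the latent approach is $O(\sigma^2/\sqrt n)$, but no general overlapped norm improves on the raw observation by more than a constant factor in the worst case.

### 3.5 Discussion on larger classes

Tomioka & Suzuki (2013) suggested replacing the sum of trace norms by their maximum. This does not help unless the number of terms is very large.

**Corollary 1.** *Theorem 2 also holds when $\Omega(W)$ is the $\ell_q$ norm of $(\|\Phi_j(W)\|_1)_{j\le J}$, provided that $1\le q\le\infty$ and $\min\{q,\log(eJ)\}\le1/\kappa$.*

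*Proof.* Appendix D uses only that $\Omega$ is a seminorm satisfying

$$
\mathbb E\,\Omega(\Xi)\lesssim\kappa^{-1/2}\max_k\mathbb E\,\Omega(T_k).
\tag{7}
$$

For $q>\log(eJ)$, the $\ell_q$ and $\ell_{\log(eJ)}$ norms differ by a factor of at most $e$. So we may assume $q\le1/\kappa$.

Let $f_j=\|\Phi_j(\cdot)\|_1$ have Lipschitz constant $\ell_j$. There is a tensor $H$ with $\|H\|_F=\ell_j$ and $|\langle H,\cdot\rangle|\le f_j$. The variable $\langle H,T_k\rangle$ has second moment $\ell_j^2$ and fourth moment at most $9\ell_j^4$. Hölder's inequality gives $\ell_j\le3\,\mathbb Ef_j(T_k)$. By Gaussian concentration and (7) for $f_j$,

$$
(\mathbb Ef_j(\Xi)^q)^{1/q}\le\mathbb Ef_j(\Xi)+C\sqrt q\,\ell_j\lesssim\kappa^{-1/2}\sum_k\mathbb Ef_j(T_k).
$$

Taking $\ell_q$ norms over $j$ and applying Jensen's inequality on both sides gives (7) for $\Omega$. ∎

Theorem 1 also holds for nonlinear embeddings. A bi-Lipschitz map from a finite-dimensional normed space into the trace class has a point of differentiability, since the trace class is a separable dual space (Benyamini & Lindenstrauss, 2000). The derivative is a linear embedding with no larger distortion. It can be compressed to finite matrices with arbitrarily small loss.

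## 4 Numerical examples

The values in this section are computed from the formulas above; no simulation is involved. The table shows the distortion, and the number of measurements for tensors of rank one in an unknown mode, up to constants.

| $K$ | Distortion $D_K(n)$ | Measurements, latent norm | Measurements, best overlapped norm |
|---|---|---|---|
| 2 | $1$ | $n$ | $n$ |
| 3 | $n^{1/4}$ | $n^2$ | $n^{5/2}$ |
| 4 | $n^{1/4}$ | $n^3$ | $n^3$ |
| 5 | $n^{1/3}$ | $n^4$ | $n^{13/3}$ |
| 6 | $n^{1/3}$ | $n^5$ | $n^5$ |
| 7 | $n^{3/8}$ | $n^6$ | $n^{25/4}$ |

For $K\ge3$, the usual overlapped norm needs order $n^K$ measurements, whatever weights are given to the modes (see the end of Appendix D).

To see the reshaping concretely, take a $256\times256\times256$ tensor. Split each of the first two modes as $64\times4$, and the third as $1\times256$. The result is a $4096\times4096$ matrix. If the tensor has rank one in mode 1 or mode 2, this matrix has rank at most $256$. If the tensor has rank one in mode 3, the matrix has rank at most $16$.

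Unequal dimensions can remove the gap. For $K=3$, $r_k=r$, $n_1\ge n_2\ge n_3$ and $n_1\le n_2n_3$, formula (5) gives

$$\kappa=\min\{1,\ r\max(n_3^{-1},n_1^{-1/2})\}.$$

So for $r=1$, a general overlapped norm attains the rate $1/n_3$ exactly when $n_1\gtrsim n_3^2$.

## 5 Conclusion

We have measured what is gained by the infimum in the latent Schatten norm. With two components, it can be replaced by a sum of trace norms at constant cost. With $K$ components, the cost is of order $n^{1/2-1/(2\lceil K/2\rceil)}$. Statistically, the best sum of trace norms has the rate $\kappa$ in (5), which one reshaping attains. For equal dimensions and odd $K$, the latent approach is thus polynomially better than every linear redesign of the overlapped approach.

We have not optimized the dependence on $K$, and the constant in the upper bound of Theorem 1 is very large. Our statistical results concern Gaussian noise and Gaussian measurements. The corresponding rates for tensor completion remain open.

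# Supplementary material

## A Proof of Lemma 2

We use the truncation method of Haagerup & Musat (2007). Put $[v]=\max_S|v|_{LS}$, and suppose that $[v]\le1$. Let $Z=v(g)$ and $\tau=2\cdot15^{d/2}$. Let $Z'$ be the part of the singular value decomposition of $Z$ with singular values above $\tau$. Then

$$\|Z-Z'\|\le\tau,\qquad Z'^\top Z'\preceq\tau^{-2}(Z^\top Z)^2.$$

Define $v'_I=\mathbb E[g^1_{i_1}\cdots g^d_{i_d}Z']$.

Take unit vectors $\xi$ on the modes $LS$ and $\eta$ on the other modes. Let $\xi(g)$ and $\eta(g)$ be their contractions with the corresponding Gaussian vectors. Since $\mathbb E\|\xi(g)\|^2=1$,

$$
\xi^\top v'_{(LS)}\eta=\mathbb E\,\xi(g)^\top Z'\eta(g)\le\tau^{-1}\big(\mathbb E\,\eta(g)^\top Z^\top ZZ^\top Z\,\eta(g)\big)^{1/2}.
$$

Each $g^k$ occurs linearly in four or six of the six factors on the right. Wick's formula therefore gives at most $15^d$ terms. Each term is a contraction of $\eta,v,v,v,v,\eta$ in which no factor is joined to itself.

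Evaluate such a term from right to left. Each copy of $v$ maps its indices that are joined to the right to its indices that are joined to the left. One of $L$ and $R$ lies in each group. This map is an unfolding of norm at most $[v]$, tensored with an identity. So every term has absolute value at most one, and $[v']\le1/2$.

Finally,

$$\langle v,a\rangle=\mathbb E\langle Z,a(g)\rangle\le\tau\,\mathbb E\|a(g)\|_1+\langle v',a\rangle.$$

Taking the supremum over $[v]\le1$ and absorbing the last term proves the lemma. ∎

## B Proof of Lemma 3

The matrix $u_{(LS)}$ is a stack of $n_S$ submatrices of $u_{(L)}$. The same holds with $R$ in place of $L$, so

$$
|u|_{LS}^2\le\min(n_S,n_{S^c}).
\tag{8}
$$

In particular, $u$ itself is good for mode $k$ if $\Gamma_k\ge n_k$. From now on, assume (3).

**One step.** Let $|v|_L,|v|_R\le1$. Let $P$ and $Q$ be the projections that cut $v$ at $(Lk,\sqrt{\Gamma_k})$ and at $(Rk,\sqrt{\Gamma_k})$. By Lemma 1(b), for every $H$ and every $V\subseteq[K]\setminus\{k\}$,

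$$
|PH|_{RVk}\le\Gamma_k^{-1/2}|H|_{RV},\qquad|QH|_{LVk}\le\Gamma_k^{-1/2}|H|_{LV}.
\tag{9}
$$

By Lemma 1(a), the tensors $Pv$, $Qv$ and $v-Pv$ have $|\cdot|_L$ and $|\cdot|_R$ at most one. The tensor $w=v-Pv-Qv$ thus has $|w|_L,|w|_R\le2$, and

$$
|w|_{Lk}\le|v-Pv|_{Lk}+|Qv|_{Lk}\le\Gamma_k^{1/2}+\Gamma_k^{-1/2}.
$$

The same bound holds for $|w|_{Rk}$. So $w$ is good for mode $k$.

**Iteration.** Apply this step to $u$ with $k=1$. Apply it to each of $Pu$ and $Qu$ with $k=2$, and continue up to $k=K$. This writes $u$ as a sum of $2^K-1$ good tensors and $2^K$ leaves. It remains to show that every leaf is good.

A leaf $v$ is obtained by applying a projection $P_k$ for each $k$ in some set $S$, and a projection $Q_l$ for each $l\in S^c$. Since $P_k$ and $Q_l$ act on disjoint modes, they commute. By the symmetry between $L$ and $R$, we may assume that $S\ne\emptyset$ and $\Gamma_S\ge\Gamma_{S^c}$. Let $k=\max S$. Then

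$$v=P_kQ'P'u,$$

where $Q'$ is the ordered product of the $Q_l$, and $P'$ is the ordered product of the $P_j$ with $j\in S\setminus\{k\}$.

Since $P_kv=v$, inequality (9) gives $|v|_{Rk}\le\Gamma_k^{-1/2}|v|_R\le1$.

Next, $P_k$ acts inside the set $Lk$, and $Q'$ acts outside it. Removing them, and then applying (9) once for each factor of $P'$, we obtain

$$
|v|_{Lk}\le|P'u|_{R\cup([K]\setminus\{k\})}\le\Gamma_{S\setminus\{k\}}^{-1/2}|u|_{RS^c}\le\sqrt{\Gamma_k}.
$$

The last inequality is (3). Hence $v$ is good for mode $k$. ∎

## C Proof of the upper bound in Theorem 1

A *profile* consists of a partition of $[K]$ into two nonempty *sides* $A$ and $B$, together with numbers $t_k\ge1$ and $\omega>0$ such that

$$t_A=t_B,\qquad\omega\le n^{1-1/h}\min_kt_k.$$

A tensor $G$ *fits* the profile if

$$
|G|_S^2\lesssim\omega\,\frac{t_{S\cap B}}{t_{S\cap A}}\quad\text{for all }S\subseteq[K].
\tag{10}
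$$

**Lemma 6.** *There is a list of at most $C$ profiles, depending only on $n$ and $K$, such that every $G$ with $\|G\|_{\rm op}\le1$ is a sum of at most $C$ tensors, each fitting a profile in the list.*

The proof imitates uncrossing and greedy augmentation for submodular functions (Edmonds, 1970), with Lemma 1 in place of submodularity. The implied constants may grow at each cut. This is harmless, because the total number of cuts is bounded in terms of $K$.

*Proof.* Throughout, $G$ denotes the piece currently being processed. By Lemma 1(a), every piece satisfies $\|G\|_{\rm op}\le1$, and hence $\|G\|_F^2\le n$.

**Step 1: choosing the sides.** We first split $G$ into pieces, each of which has sides of sizes $h$ and $K-h$ such that

$$
|G|_V\lesssim1\quad\text{for every nonempty }V\text{ contained in one side}.
\tag{11}
$$

Call a set $X$ with $|X|\ge2$ a *cluster* of $G$ if:

- $|G|_V\lesssim1$ for all nonempty $V\subsetneq X$;
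- there is a projection $P$ on the modes $X$ with $PG=G$, such that $|PH|_S\lesssim|H|_{S\setminus X}$ for all $H$ and all $S\not\supseteq X$.

We maintain a family of disjoint clusters, initially empty. Let $F$ be the set of modes outside the clusters. Visit the subsets $X\subseteq F$ with $|X|\ge2$ in order of nondecreasing size, maintaining $|G|_V\lesssim1$ for the sets $V$ already visited. On visiting $X$, cut at $(X,1)$. Both parts keep the old clusters, because the cut acts on other modes.

By Lemma 1(a) and (b), $X$ is a new cluster of $G^+$. We restart the procedure for $G^+$, with the smaller set $F\setminus X$.

For $G^-$ we have $|G^-|_X\le1$. If an earlier set $V$ does not cross $X$, its bound persists by Lemma 1(a). If it crosses $X$, then $X\setminus V$ and $V\setminus X$ are nonempty and smaller than $X$. Lemma 1(b) gives $|G^+|_V\lesssim1$, and so $|G^-|_V\lesssim1$. We continue the visits with $G^-$.

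Each final piece satisfies $|G|_V\lesssim1$ for all nonempty $V\subseteq F$. Its clusters are disjoint and have at least two elements each. We can therefore choose sides of sizes $h$ and $K-h$ that both meet every cluster.

Let $V$ be a nonempty subset of one side, so that $V$ contains no cluster. If $V$ lies in $F$ or in a single cluster, then (11) holds. Otherwise $V$ meets a cluster $X$ with $V\setminus X\ne\emptyset$, and

$$|G|_V=|PG|_V\lesssim|G|_{V\setminus X}.$$

Induction on $|V|$ proves (11).

**Step 2: the uniform profile.** Cut a piece from Step 1 at $(A,n^{-1/(2h)})$. We claim that $G^+$ fits the *uniform profile*

$$\omega=n,\qquad t_k=n^{1/|A|}\ \ (k\in A),\qquad t_k=n^{1/|B|}\ \ (k\in B).$$

For this profile, the right side of (10) equals $t_{S\cap B}\,t_{A\setminus S}\ge1$. There are three cases.

- If $S=\emptyset$ or $S=[K]$, the right side is $n$, and $\|G^+\|_F^2\le n$.
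- If $S$ is any other set that does not cross $A$, then $S$ or $S^c$ is a nonempty subset of one side. So $|G^+|_S\lesssim1$.
- If $S$ crosses $A$, then Lemma 1(b) and (11) give $|G^+|_S^2\lesssim n^{1/h}\le t_{A\setminus S}$.

To treat $G^-$, put $\varepsilon=1/h^2$, and for weights $t$ define

$$\nu_V(G)=|G|_V^2\,t_V/n.$$

Say that $G$ is *in state $t$* if $t_A=t_B$, $\min_kt_k\ge n^{1/h+\varepsilon}$, and $\nu_V(G)\lesssim1$ for every $V$ contained in one side, including $V=\emptyset$.

The tensor $G^-$ is in the state obtained by raising the uniform weights to the power $1+1/h$. Indeed, $\nu_A=\nu_B\le1$ by the cut, and $\nu_\emptyset\le1$. For a nonempty proper subset $V$ of a side, we have $t_V\le n^{(1+1/h)(1-1/h)}\le n$, so (11) suffices.

**Step 3: raising the weights.** Let $G$ be in state $t$. Cut it at $A$, with $\theta^2=n^{1-\varepsilon}/t_A$. By Lemma 1(c),

$$
|G^+|_S^2\le\theta^{-2}|G|_{A\cap S}^2|G|_{B\setminus S}^2\lesssim n^{1+\varepsilon}\,\frac{t_{S\cap B}}{t_{S\cap A}}.
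$$

So $G^+$ fits the profile with weights $t$ and $\omega=n^{1+\varepsilon}$. The remainder is still in state $t$, and now has $\nu_A=\nu_B\le n^{-\varepsilon}$. We use this slack to raise one weight on each side.

List the nonempty subsets of $A$ as $X_0=A,X_1,X_2,\dots$ in order of nonincreasing size. Put $\varepsilon_j=2^{-j}\varepsilon$ and $\delta=2^{-2^K}\varepsilon$. Before stage $j\ge1$, the current tensor $G$ is in state $t$ and satisfies

$$
\nu_{X_i}(G)\lesssim n^{-\varepsilon_{j-1}}\quad\text{for all }i<j.
\tag{12}
$$

Cut at $X=X_j$, with $\theta^2=n^{1-\varepsilon_j}/t_X$. If $V\subseteq A$ and $V\not\subseteq X$, then $X\cup V$ occurs earlier in the list. By Lemma 1(c),

$$
\nu_V(G^+)\le n^{\varepsilon_j}\,\nu_{X\cap V}(G)\,\nu_{X\cup V}(G)\lesssim n^{-\varepsilon_j}.
\tag{13}
$$

For $V\subseteq X$, Lemma 1(a) applies. Fix any $k\in A\setminus X$. By (13), the bounds $\nu_V(G^+)\lesssim1$ for $V\subseteq A$ remain true when $t_k$ is multiplied by $n^\delta$.

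The tensor $G^-$ is in state $t$ and satisfies (12) for stage $j+1$. This follows from the cut, (13) and the triangle inequality. For the tensor left after the last stage, we may multiply any one $t_k$ with $k\in A$ by $n^\delta$.

These cuts act only on modes in $A$, so they do not increase $|G|_V$ for $V\subseteq B$. We can therefore repeat the procedure on the side $B$ of every piece, and this preserves the bounds on the side $A$. Each resulting piece is in a state $t'$ with $t'_A=t'_B=n^\delta t_A$.

Repeat Step 3 for $\lceil(K+1)/\delta\rceil$ rounds. Every piece that remains has $t_A\ge n^{K+1}$, and so

$$\|G\|_F^2\le n^K|G|_A^2\lesssim1.$$

Such a piece fits the uniform profile. All the weights used are powers of $n$, with exponents in a finite set that depends only on $K$. This proves the lemma. ∎

*Proof of the upper bound.* Fix a profile $\pi$ from the list, and let $d_k=\lceil t_k\rceil$. Let $M_k$ be independent $d_k\times n$ standard Gaussian matrices. Define

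$$
\Psi(W)=\big((M_1\otimes\cdots\otimes M_K)W\big)_{(A)},\qquad
\Omega_\pi(W)=\sqrt\omega\;t_A^{-3/2}\,\mathbb E\|\Psi(W)\|_1 .
$$

We first bound $\Omega_\pi$ from above. If $W$ has mode-$k$ rank one, then $\operatorname{rank}\Psi(W)\lesssim t_A/t_k$. Also $\mathbb E\|\Psi(W)\|_F^2=d_{[K]}\|W\|_F^2$, and $d_{[K]}\asymp t_A^2$. Hence

$$\Omega_\pi(W)\lesssim\sqrt{\omega/t_k}\,\|W\|_F\le n^{\frac12-\frac1{2h}}\|W\|_F.$$

Every tensor is a sum of such tensors whose Frobenius norms add up to its latent norm. So $\Omega_\pi\lesssim n^{1/2-1/(2h)}\|\cdot\|_{\rm lat}$.

For the bound from below, note that $\Psi(W)$ is multilinear in $M_1,\dots,M_K$. Its coefficient tensor is

$$a=W\otimes I_{d_1}\otimes\cdots\otimes I_{d_K}.$$

Here one index of the identity matrix $I_{d_k}$ is merged into mode $k$. The other is merged into $L$ if $k\in A$, and into $R$ if $k\in B$.

Suppose that $G$ fits $\pi$, and form $v$ from $G$ in the same way. Then $\langle v,a\rangle=d_{[K]}\langle G,W\rangle$. In an unfolding, $I_{d_k}$ contributes a factor $\sqrt{d_k}$ if both of its indices are among the rows or both are among the columns, and a factor one otherwise. By (10),

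$$|v|_{LS}^2=|G|_S^2\,d_{S\cap A}\,d_{B\setminus S}\lesssim\omega\,t_A.$$

Lemma 2 with $d=K$ now gives $\langle G,W\rangle\lesssim\Omega_\pi(W)$. By Lemma 6 and duality,

$$
\|W\|_{\rm lat}\lesssim\sum_\pi\Omega_\pi(W)\lesssim n^{\frac12-\frac1{2h}}\|W\|_{\rm lat}.
$$

Finally, replace each expectation by an average of finitely many independent samples. These averages converge almost surely, uniformly on the unit sphere. After rescaling, we obtain a norm of the form (2) that satisfies (4) with $D\lesssim n^{1/2-1/(2h)}$. ∎

## D Proof of Theorem 2

We first prove (7). Apply Lemma 4 with $T=\Xi$ and $\gamma=1/\kappa$. If $\Gamma_k\ge n_k$ for some $k$, its hypothesis holds. Otherwise $\kappa>\max_kr_k/n_k$. By (5), every nonempty proper subset $S$ then satisfies $n_{S^c}\le\Gamma_S$ or $n_S\le\Gamma_{S^c}$. Together with (8), this gives (3). So (7) holds in both cases.

Let $W_0$ maximize $\Omega$ over the tensors of unit Frobenius norm whose mode-$k$ rank is at most $r_k$ for some $k$. Put $\mu=\Omega(W_0)$. Splitting a tensor into slices shows that

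$$
\Omega(W)\le\mu\sqrt{\min_kn_k}\,\|W\|_F.
\tag{14}
$$

If $\mu=0$, then $\Omega=0$ and both claims are immediate. Assume that $\mu>0$. By (7),

$$
\mathbb E\,\Omega(\Xi)\le b\mu\sqrt N,\qquad b=C\kappa^{-1/2}\ge1.
\tag{15}
$$

**(a)** By scaling, assume that $\sigma=1$. Consider the event

$$\|\Xi\|_F^2\ge N/4,\qquad\Omega(\Xi)\le16b\mu\sqrt N,\qquad\langle\Xi,W_0\rangle\le0.$$

The first condition has probability at least $3/16$, by the Paley–Zygmund inequality. The second fails with probability at most $1/16$, by Markov's inequality. Both are invariant under $\Xi\mapsto-\Xi$. So the event has probability at least $1/16$.

On this event, fix any $\lambda\ge0$. Put $H=Y-\hat W_\lambda$ and $\Delta=\hat W_\lambda-W^*=\Xi-H$. Optimality gives $\langle H,\cdot\rangle\le\lambda\Omega(\cdot)$, with equality at $\hat W_\lambda$.

If $\lambda\Omega(\Xi)\le\|\Xi\|_F^2/2$, then $\langle\Delta,\Xi\rangle\ge\|\Xi\|_F^2/2$. In this case $\|\Delta\|_F\ge\sqrt N/4$.

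Otherwise $\lambda\mu\ge\sqrt N/(128b)$. We may assume that $\|\Delta\|_F\le\sqrt N$, so that $\Omega(\Delta)\le s\mu/4$ by (14). Then

$$
s\langle H,W_0\rangle=\lambda\Omega(\hat W_\lambda)-\langle H,\Delta\rangle\ge\lambda\big(s\mu-2\Omega(\Delta)\big)\ge\lambda s\mu/2 .
$$

Therefore $\|\Delta\|_F\ge\langle H-\Xi,W_0\rangle\ge\sqrt N/(256b)$. This proves (a).

**(b)** We may assume that $1\le m<N$. Let $\Pi$ be the projection onto the span of the measurement tensors. Then $\Pi W_0$ has the same measurements as $W_0$. By rotation invariance,

$$\Pi W_0=\tau W_0+\sqrt{\tau(1-\tau)}\,\Theta,$$

where $\mathbb E\tau=m/N$, and $\Theta$ is independent of $\tau$ and uniform on the unit sphere of $W_0^\perp$.

Let $\Xi^\perp$ be the projection of $\Xi$ onto $W_0^\perp$. Jensen's inequality gives $\mathbb E\,\Omega(\Xi^\perp)\le\mathbb E\,\Omega(\Xi)$, and we have $\mathbb E\|\Xi^\perp\|_F\ge\sqrt N/2$. So $\mathbb E\,\Omega(\Theta)\le2b\mu$, and

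$$\mathbb E\,\Omega(\Pi W_0)\le\mu\,\frac mN+2b\mu\sqrt{\frac mN}\le3b\mu\sqrt{\frac mN}.$$

Success requires $\Omega(\Pi W_0)\ge\mu$. Markov's inequality proves (b). ∎

The same argument justifies the remark in Section 4 about the norms $\sum_k\alpha_k\|W_{(k)}\|_1$ with $\alpha_k\ge0$ and $K\ge3$. Consider a unit tensor that has rank one in the mode of smallest weight, and is diagonal with equal entries in the other modes. It shows that $\mu\ge\frac12\sqrt n\sum_k\alpha_k$. Hence (15) holds with $b=2$.

## E Proof of Theorem 3

We use two standard facts. For a norm $\Omega$ and $\lambda_0\ge0$, let

$$\mathsf D=\mathbb E\operatorname{dist}^2\big(\Xi,\lambda_0\,\partial\Omega(W^*)\big).$$

1. The denoising error at $\lambda=\sigma\lambda_0$ satisfies $\mathbb E\|\hat W_\lambda-W^*\|_F^2\le\sigma^2\mathsf D$. Indeed, the proximal map is nonexpansive and sends $W^*+\lambda\,\partial\Omega(W^*)$ to $W^*$ (see Oymak & Hassibi, 2016).
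2. Let $w$ be the Gaussian width of the set of unit descent directions of $\Omega$ at $W^*$. Then $w^2\le\mathsf D$. If $m\ge w^2+1$, recovery fails with probability at most $\exp(-(\sqrt{m-1}-w)^2/2)$ (Chandrasekaran et al., 2012, Section 3). This is at most $e^{-m/16}$ when $m\ge4w^2+2$.

Since $\kappa N\ge1$, it suffices to construct a reshaping with $\mathsf D\lesssim\kappa N$.

**The reshaping.** Put $\Gamma_k=r_k/\kappa$, and let $S$ attain the minimum in (5). Since $\kappa<1$,

$$\Gamma_k\le n_k\ \ (k\in[K]),\qquad\Gamma_S\le n_{S^c},\qquad\Gamma_{S^c}\le n_S.$$

So the intervals $[\Gamma_S,n_S]$ and $[\Gamma_{S^c},n_{S^c}]$ intersect. We can therefore choose $t_k\in[\Gamma_k,n_k]$ with $t_S=t_{S^c}$. For $k\in S$, set

$$p_k=\big\lceil\sqrt{n_kt_k}\big\rceil,\qquad p_k'=\big\lceil\sqrt{n_k/t_k}\big\rceil,$$

and for $k\in S^c$ exchange the two formulas.

Let $\phi_k$ place the coordinates of $\mathbb R^{n_k}$ in distinct entries of a $p_k\times p_k'$ matrix, with zeros elsewhere. Define $\Phi$ by the Kronecker product

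$$\Phi(x_1\otimes\cdots\otimes x_K)=\phi_1(x_1)\otimes\cdots\otimes\phi_K(x_K).$$

This is an isometry for the Frobenius norm. Since $t_S=t_{S^c}$, both $p=\prod_kp_k$ and $p'=\prod_kp_k'$ are at most $2^K\sqrt N$.

**The rank.** Let $k\in S$. A tensor of mode-$k$ rank one is mapped to the Kronecker product of a $p_k\times p_k'$ matrix and a matrix with $p/p_k$ rows. Its image has rank at most $p_k'p/p_k\le2p/t_k$. For $k\in S^c$, the corresponding bound is $2p'/t_k$. Since $r_k/t_k\le\kappa$,

$$\operatorname{rank}\Phi(W^*)\le\rho:=2K\kappa\max(p,p').$$

The same inequalities show that $\rho\ge1$.

**The distance.** Write $\Xi=\Phi^*(M)$, where $M$ is a standard Gaussian $p\times p'$ matrix. Let $\mathcal S$ be the subdifferential of the trace norm at $\Phi(W^*)$. Then $\partial\Omega(W^*)=\Phi^*\mathcal S$, and $\Phi^*$ is a contraction. Hence $\mathsf D\le\mathbb E\operatorname{dist}^2(M,\lambda_0\mathcal S)$.

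Take $\lambda_0=\sqrt p+\sqrt{p'}$. Separate the block of $M$ that is orthogonal to both singular subspaces of $\Phi(W^*)$, and truncate its singular values at $\lambda_0$. This gives

$$
\mathsf D\le\rho(p+p')+\lambda_0^2\rho+\min(p,p')\,\mathbb E(\|M\|-\lambda_0)_+^2 .
$$

The Gaussian bound $\Pr(\|M\|>\lambda_0+x)\le e^{-x^2/2}$ shows that the last expectation is at most $2$. Therefore $\mathsf D\le4\rho(p+p')\lesssim\kappa N$. ∎

## F Proof of Lemma 5

Let $W^*$ have mode-$k$ rank at most $r$. Choose $G$ with $\|G\|_{\rm op}\le1$ and $\langle G,W^*\rangle=\|W^*\|_{\rm lat}$. Projecting mode $k$ of $G$ onto the column space of $W^*_{(k)}$ preserves both properties. So we may assume that $\|G\|_F^2\le r$.

Let $W=W^*+\Delta$. Taking singular value decompositions in an optimal latent decomposition, write

$$W=\sum_{l,j}s_{lj}H_{lj},\qquad\sum_{l,j}s_{lj}=\|W\|_{\rm lat},\qquad s_{lj}\ge0.$$

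For each $l$, the tensors $H_{lj}$ are orthonormal and have mode-$l$ rank one. Put

$$\Lambda=\|W\|_{\rm lat}-\langle G,W\rangle=\sum_{l,j}s_{lj}\big(1-\langle G,H_{lj}\rangle\big).$$

Every summand is nonnegative. By Bessel's inequality, at most $4r$ terms in each mode have $\langle G,H_{lj}\rangle>1/2$. Call these terms exceptional. The other terms have total weight at most $2\Lambda$.

Let $\Pi_l$ be an orthogonal projection on mode $l$, with kernel of dimension at most $5r$, that annihilates the exceptional terms of that mode. For $l=k$, let it also annihilate $W^*$. With $\Pi=\Pi_1\cdots\Pi_K$, we have $\|\Pi\Delta\|_{\rm lat}\le2\Lambda$. Moreover,

$$\Delta-\Pi\Delta=\sum_l\Pi_1\cdots\Pi_{l-1}(I-\Pi_l)\Delta$$

has latent norm at most $K\sqrt{5r}\,\|\Delta\|_F$. Since $\|W\|_{\rm lat}-\|W^*\|_{\rm lat}=\Lambda+\langle G,\Delta\rangle$, it follows that

$$
\|W^*+\Delta\|_{\rm lat}-\|W^*\|_{\rm lat}\ge\tfrac12\|\Delta\|_{\rm lat}-C\sqrt r\,\|\Delta\|_F .
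\tag{16}
$$

For $\Delta=\hat W_\lambda-W^*$, optimality and (16) give

$$
\tfrac12\|\Delta\|_F^2\le\big(\sigma\|\Xi\|_{\rm op}-\tfrac\lambda2\big)\|\Delta\|_{\rm lat}+C\lambda\sqrt r\,\|\Delta\|_F,
$$

which proves the denoising bound.

For a descent direction $\Delta$, inequality (16) gives $\|\Delta\|_{\rm lat}\lesssim\sqrt r\,\|\Delta\|_F$. The Gaussian width therefore satisfies

$$w\lesssim\sqrt r\;\mathbb E\|\Xi\|_{\rm op}\lesssim\sqrt{rN/n}.$$

The recovery bound follows from the second fact in Appendix E. ∎
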